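# On the Sample Complexity of Feature Incremental Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When new attributes are added to a learning system, the examples collected earlier lack them, and complete examples are scarce. Existing generalization bounds describe particular ways of using the old data, and they leave two questions open. 1) How many complete examples does the best strategy need? 2) Is this number determined by a combinatorial dimension, as in ordinary learning?

We study both questions for binary classification with the 0–1 loss, an arbitrary class of finite VC dimension $d$, and $n_1$ old and $n_2$ complete examples from one unknown distribution. In the agnostic case, the minimax excess risk has order $\min\{1,\sqrt{d/(n_1+n_2)}+\sqrt{D/n_2}\}$, where $D$ is a dimension that we define. In the realizable case with $b$-bit new features, a second dimension determines the number of complete examples up to a factor of order $b$, given a large enough old sample. For countably infinite feature spaces, the realizable problem behaves differently. At fixed accuracy and for $n_1\gtrsim d$, every nonincreasing trade-off between the two sample sizes occurs up to constant factors. Moreover, no dimension witnessed by finite restrictions of the class characterizes the number of complete examples needed.

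## 1 Introduction

A central achievement of statistical learning theory is that one number, the VC dimension, determines how many examples binary classification needs, with or without label noise [Anthony and Bartlett, 1999]. This theory assumes that all training examples have the same features. In practice, features accumulate. A hospital that introduces a new test keeps years of diagnosed cases without that test, and at first has few cases with it. Feature incremental learning seeks a classifier on the enlarged feature space from both kinds of data [Hou and Zhou, 2018; Hou *et al.*, 2019].

Xu *et al.* [2025] organized the available methods into four strategies: *feature tailoring, data adaption, model reuse* and *data reconstruction*. They compared generalization upper bounds for these strategies, and Zhang and Hou [2026] gave bounds for feature incremental clustering. Related guarantees exist for linear regression with missing covariates [Silvestrin *et al.*, 2022; Risebrow and Berrett, 2026], nonparametric classification [Sell *et al.*, 2024], regression with unlabeled feature pairs [Kwon and Ham, 2026], and margin halfspaces under random erasures [Kou *et al.*, 2026]. These results concern particular methods or models. To our knowledge, the value of old data has not been determined for general hypothesis classes. We therefore consider two questions. 1) How many complete examples does the best strategy need? 2) Is there a counterpart of the VC dimension that determines this number?

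We treat binary classes of finite VC dimension $d$ under the 0–1 loss. Both stages are drawn from the same distribution, and computation is unrestricted. Our contributions are as follows.

- **Agnostic learning.** We determine the minimax excess risk up to universal constants, for every such class and all sample sizes (Theorem 1). The cost in complete examples is set by the *contrast dimension* $D$, and a corrected form of data reconstruction is optimal.
- **Realizable learning.** Suppose the new features occupy $b$ bits. Small error $\varepsilon$ requires $\Omega((U-1)/(b\varepsilon))$ complete examples, where $U$ is the *undecided dimension*. With polynomially many old examples, reuse of an abstaining model needs only $O((U+1)/\varepsilon)$ (Theorem 2). For arbitrary new features, $O((U+1)\varepsilon^{-2}\log^2(d/\varepsilon))$ suffice (Theorem 3).
- **Arbitrary trade-offs.** On countably infinite feature spaces, every nonincreasing trade-off occurs in realizable learning, up to constants at fixed accuracy and for $n_1\gtrsim d$ (Theorem 4). The same construction shows that no dimension of finite character characterizes the number of complete examples needed, even among VC classes (Corollary 1).

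## 2 Models

### 2.1 Notations

An example is a triple $(x,z,y)$, with old features $x\in\mathcal X$, new features $z\in\mathcal Z$ and label $y\in\{0,1\}$. Examples are drawn independently from an unknown distribution $P$. The previous stage supplies a sample $S_p$ of $n_1$ *old examples* $(x,y)$, in which $z$ is hidden. The current stage supplies a sample $S_c$ of $n_2$ *complete examples*. The risk of a classifier is $R(f)=P(f(x,z)\ne y)$.

Fix a class $\mathcal H\subseteq\{0,1\}^{\mathcal X\times\mathcal Z}$ of VC dimension $1\le d<\infty$. A learner may be randomized and may return any classifier $\hat f$. Define

$$\mathcal E^{\rm ag}(n_1,n_2)=\inf_{\hat f}\sup_P\Big(\mathbb E R(\hat f)-\inf_{h\in\mathcal H}R(h)\Big).$$

Define $\mathcal E^{\rm re}(n_1,n_2)$ in the same way, with the supremum restricted to *realizable* $P$, for which some $h^*\in\mathcal H$ has zero risk. The number of complete examples that old data cannot replace is

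$$n_2^*(\varepsilon)=\min\{n_2\ge1:\ \mathcal E^{\rm re}(n_1,n_2)\le\varepsilon\text{ for some finite }n_1\}.$$

For $t\in\{0,1\}$, let $K_h^t=\{x: h(x,z)=t\text{ for all }z\}$. We say that $h$ is *decided* at $x$ if $x\in K_h^0\cup K_h^1$, and *undecided* otherwise.

A *partial concept* is a classifier that may be undefined at some points, and an undefined value counts as an error. A partial class shatters a set if every binary pattern on it is realized by a concept defined on the whole set [Alon *et al.*, 2021].

The letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants. We make the usual measurability assumptions.

### 2.2 Formulations

We first collect the known results that we use. Parts (a)–(c) are in [Anthony and Bartlett, 1999; Boucheron *et al.*, 2005]. Part (d) is due to Haussler *et al.* [1994], and part (e) is the compression scheme of Alon *et al.* [2021].

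**Lemma 1** (Standard Tools). *Consider a class of sets with VC dimension $v$ and growth function $\Pi$. Let $\hat P$ be the empirical measure of $n$ independent points.*

*(a) We have $\Pi(n)\le\sum_{j\le v}\binom nj\le(n+1)^v$. The Rademacher complexity is at most $C\sqrt{v/n}$, and $\mathbb E\sup_A|P(A)-\hat P(A)|\le C\sqrt{\log(2\Pi(n))/n}$. In particular, selecting among $L$ classifiers on $n$ fresh complete examples costs at most $C\sqrt{\log(2L)/n}$ in expected risk.*

*(b) $\mathbb E\sup_A(P(A)-2\hat P(A))_+\le C\log(2\Pi(2n))/n$.*

*(c) With $n$ fully observed examples, the agnostic minimax excess risk is at least $c\min\{1,\sqrt{v/n}\}$.*

*(d) If $V\subseteq\{0,1\}^n$ has VC dimension $v$, the subgraph of the Hamming cube induced by $V$ has an orientation with all out-degrees at most $v$.*

*(e) A partial class of VC dimension $v$ admits a map from labeled sequences to classifiers with the following property. Every realizable sample of size at most $n$, where $n\ge2$, is labeled correctly by the image of some sequence of at most $C(v+1)\log n$ of its examples.*

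**Strategy 1 (Corrected Reconstruction)**

Fix any reconstruction function $\Phi:\mathcal X\to\mathcal Z$, for instance a constant. Train on reconstructed data, and use the complete examples to remove the bias. The learner minimizes over $\mathcal H$ the objective

$$\hat R(h)=\frac1{n_1+n_2}\sum_{S_p\cup S_c}\mathbf 1\{h(x,\Phi(x))\ne y\}+\frac1{n_2}\sum_{S_c}\Big(\mathbf 1\{h(x,z)\ne y\}-\mathbf 1\{h(x,\Phi(x))\ne y\}\Big).\tag{1}$$

The correction is the classical difference estimator, familiar from missing data analysis and prediction-powered inference [Robins *et al.*, 1994; Angelopoulos *et al.*, 2023].

**Strategy 2 (Abstaining Model Reuse)**

Let $\mathcal K=\{K_h^t:h\in\mathcal H,\ t\in\{0,1\}\}$, and let $k$ be an integer parameter. A *rule* is a pair $(K,t)\in\mathcal K\times\{0,1\}$. It is *clean* if every old example in $K$ has label $t$.

Start from an empty list. While some clean rule covers more than a fraction $1/k$ of the old sample that is not yet covered, append it. The pre-trained model $\psi(x)$ returns the label of the first rule containing $x$, and returns $\bot$ if there is none.

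For $h\in\mathcal H$, define the partial concept

$$h^\psi(x,z)=\begin{cases}\psi(x)&\text{if }\psi(x)\ne\bot,\\ h(x,z)&\text{if }\psi(x)=\bot\text{ and }h\text{ is undecided at }x,\\ \text{undefined}&\text{otherwise.}\end{cases}\tag{2}$$

The current stage learns this partial class from $S_c$, using the predictor of Lemma 3 in the appendix. The first stage draws on decision lists [Rivest, 1987] and reliable learning [Kalai *et al.*, 2012].

## 3 Generalization Ability Analysis

We introduce two dimensions and then state the results. All proofs are in the appendix.

**Definition 1** (Contrast Dimension). *For $h\in\mathcal H$, let $\Gamma_h=\{(x,z,z'):h(x,z)=1,\ h(x,z')=0\}$. The contrast dimension $D$ is the VC dimension of $\{\Gamma_h:h\in\mathcal H\}$.*

**Definition 2** (Undecided Dimension). *Let $h^\circ$ be the restriction of $h$ to the points $(x,z)$ such that $h$ is undecided at $x$. The undecided dimension $U$ is the VC dimension of the partial class $\{h^\circ:h\in\mathcal H\}$.*

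Clearly $U\le d$, and the growth bound in Lemma 1(a) gives $D\le Cd$. Both dimensions vanish if the hypotheses ignore the new features.

**Theorem 1.** *For every $\mathcal H$, $n_1\ge0$ and $n_2\ge1$,*

$$\mathcal E^{\rm ag}(n_1,n_2)\asymp\min\left\{1,\ \sqrt{\frac d{n_1+n_2}}+\sqrt{\frac D{n_2}}\right\}.\tag{3}$$

*Strategy 1 attains this rate for every fixed $\Phi$.*

Thus small excess risk $\varepsilon$ imposes two separate requirements: order $d/\varepsilon^2$ examples in total, and order $D/\varepsilon^2$ complete ones. Xu *et al.* [2025] identified the reconstruction discrepancy as the limiting factor for data reconstruction. After the correction in (1), every fixed reconstruction function is minimax optimal.

**Theorem 2.** *Suppose $|\mathcal Z|\le2^b$ with $b\ge1$. For $n_1\ge2$ and $n_2\ge1$,*

$$\frac1{40}\min\left\{1,\frac{U-1}{b\,n_2}\right\}\le\mathcal E^{\rm re}(n_1,n_2)\le C\left(\frac{U+1}{n_2}+\sqrt{\frac{d(b+\log n_1)}{n_1}}\right).\tag{4}$$

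*Strategy 2 attains the upper bound for a suitable $k$. In particular, for $0<\varepsilon<1/40$,*

$$\frac{U-1}{40\,b\,\varepsilon}\le n_2^*(\varepsilon)\le\frac{C(U+1)}{\varepsilon}.$$

The old feature space is unrestricted here, and its complexity affects $n_2^*$ only through $U$, up to the factor $b$. The theorem also says what a pre-trained model should provide. It should rarely be wrong, and it should answer almost everywhere the target is decided. Elsewhere it may abstain.

When $\mathcal Z$ is infinite, the sets $K_h^t$ can form a class of infinite VC dimension, so the analysis of Strategy 2 no longer applies. A different learner shows that a small $U$ is still sufficient.

**Theorem 3.** *For every $\mathcal Z$, every $\mathcal H$ and $0<\varepsilon<1/2$, we have $\mathcal E^{\rm re}(n_1,n_2)\le\varepsilon$ whenever*

$$n_1\ge(d/\varepsilon)^C\quad\text{and}\quad n_2\ge C(U+1)\,\varepsilon^{-2}\log^2(d/\varepsilon).$$

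One might expect a refinement of $U$ to be both necessary and sufficient on all feature spaces. The next theorem rules this out. A *finite restriction* of $\mathcal H$ consists of finitely many of its hypotheses, restricted to a finite set $\mathcal X'\times\mathcal Z'$.

**Theorem 4.** *Let $r\ge1$ be an integer, and let $\phi:\{r,r+1,\dots\}\to\{1,\dots,r\}$ be nonincreasing. There is a countable class $\mathcal H_\phi$, on countable feature spaces and of VC dimension at most $r+1$, such that the following hold for all $n\ge r$ and $0<\varepsilon<1/2$.*

*(a) If $n_1\le n$ and $n_2<\phi(n)$, then $\mathcal E^{\rm re}(n_1,n_2)\ge3/8$.*

*(b) If $n_1\ge Cn/\varepsilon^2$ and $n_2\ge C(\phi(n)/\varepsilon+1/\varepsilon^3)$, then $\mathcal E^{\rm re}(n_1,n_2)\le\varepsilon$.*

*(c) Every finite restriction of $\mathcal H_\phi$ has $n_2^*(\varepsilon)\le C/\varepsilon^3$.*

At any fixed $\varepsilon<3/8$, the trade-off is therefore $\phi$, up to constant factors on both axes. For example, let $\phi$ equal $r$ up to an arbitrary threshold and $1$ afterwards. Then a constant number of complete examples eventually suffices, but no function of the VC dimension bounds the old sample size at which this happens. By Theorem 1, agnostic learning has no such behavior.

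Following Ben-David *et al.* [2019], we say that a parameter of classes has *finite character* if it equals its supremum over finite restrictions. The VC and Littlestone dimensions have this property, as do $D$ and $U$.

**Corollary 1.** *Fix $0<\varepsilon<3/8$. No parameter of finite character has the following property: on every family of classes of finite VC dimension, the parameter is bounded if and only if $n_2^*(\varepsilon)$ is bounded.*

Ben-David *et al.* [2019] excluded a dimension for a different learning problem by a set-theoretic independence argument. Here the obstruction consists of explicit countable classes, each of which is PAC learnable in the ordinary sense.

The construction behind Theorem 4 uses a sharing scheme. Each new feature is a share of the target, and a few shares leave an unseen label completely uncertain. However, once repeated old examples reveal which $x$ carry positive labels, a few complete examples suffice to tell genuine shares from false ones. This relies on coset geometries without 4-cycles, which Brukhim *et al.* [2022] brought into learning theory to separate the Natarajan and DS dimensions.

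| Setting | Complete examples for small error $\varepsilon$, given enough old data | Key factor |
|---|---|---|
| Agnostic, any $\mathcal Z$ | order $D/\varepsilon^2$ | Contrast dimension |
| Realizable, $b$ bits | between orders $(U-1)/(b\varepsilon)$ and $(U+1)/\varepsilon$ | Undecided dimension |
| Realizable, any $\mathcal Z$ | $O((U+1)\varepsilon^{-2}\log^2(d/\varepsilon))$ | No characterizing dimension of finite character |

Table 1: The number of complete examples in the three settings.

## 4 Verification on Examples

Since the results concern worst cases, we illustrate them by calculations on specific classes. We report no experiments.

### 4.1 Linear Classifiers

Consider halfspaces on $\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_1,d_2\ge1$. The classifiers $\mathbf 1\{w^\top x+z_1>0\}$ with $w\in\{\pm\frac12\}^{d_1}$ shatter the triples $(e_i,e_1,0)$. The classifiers $\mathbf 1\{u^\top z>0\}$ shatter the triples $(0,e_j,0)$. Hence $D\ge\max\{d_1,d_2\}$, and the agnostic rate is $\min\{1,\sqrt{(d_1+d_2)/n_2}\}$ for every $n_1$.

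Data adaption, which discards the old sample, is therefore minimax optimal here. A better rate for model reuse requires an additional assumption, such as the closeness to the pre-trained model assumed by Xu *et al.* [2025].

### 4.2 Gated and Overriding Classifiers

Let $h(x,z)$ equal $g(x)$ for $x\in A$ and $f(x,z)$ otherwise, where $g\in\mathcal G$, $A\in\mathcal A$ and $f\in\mathcal F$. The set $\Gamma_h$ depends only on $A$ and $f$, so $D\le C(\mathrm{VC}(\mathcal A)+\mathrm{VC}(\mathcal F))$. Old data pay for all of $\mathcal G$, even with label noise.

Now let $h(x,z)=g(x)\vee f(z)$, where $\mathcal F$ contains a nonconstant function. Wherever $h$ is undecided it equals $f$, so $U\le\mathrm{VC}(\mathcal F)$. On the other hand, if $f(z)=1$ and $f(z')=0$, then $(x,z,z')\in\Gamma_h$ exactly when $g(x)=0$. So $D\ge\mathrm{VC}(\mathcal G)$. Old data pay for $\mathcal G$ in the realizable case, but they cannot in the agnostic case.

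### 4.3 Strategies That Return a Member of the Class

Regularized risk minimization and risk minimization after imputation both return a member of $\mathcal H$. This alone can destroy the benefit of old data.

**Proposition 1.** *For every $d$, there is a class of VC dimension $d$, with one binary new feature and $U=0$, that has the following property. For every $n_1$ and every $n_2\le d/2$, each learner with output in $\mathcal H$ has expected risk at least $1/8$ on some realizable distribution.*

For this class, Strategy 2 needs only $O(1/\varepsilon)$ complete examples when the old sample is large enough.

## 5 Conclusion

We determined the minimax rate of agnostic feature incremental classification for every VC class. In the realizable case, a second dimension controls the number of complete examples, up to the bit length of the new features. On unrestricted feature spaces this dimension still gives an upper bound, but arbitrary trade-offs occur and no dimension of finite character gives a characterization.

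We have not determined the optimal dependence on $n_1$ in Theorem 2 or on $\varepsilon$ in Theorem 3. The classes in Theorem 4 are purpose-built, and none of our learners is claimed to be computationally efficient.

## References

[Alon *et al.*, 2021] N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. In *FOCS*, 2021.

[Angelopoulos *et al.*, 2023] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 382, 2023.

[Anthony and Bartlett, 1999] M. Anthony and P. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

[Arzhantseva *et al.*, 2009] G. Arzhantseva, M. Bridson, T. Januszkiewicz, I. Leary, A. Minasyan, and J. Świątkowski. Infinite groups with fixed point properties. *Geom. Topol.*, 13, 2009.

[Ben-David *et al.*, 2019] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nat. Mach. Intell.*, 1, 2019.

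[Boucheron *et al.*, 2005] S. Boucheron, O. Bousquet, and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 9, 2005.

[Brukhim *et al.*, 2022] N. Brukhim, D. Carmon, I. Dinur, S. Moran, and A. Yehudayoff. A characterization of multiclass learnability. In *FOCS*, 2022.

[Haussler *et al.*, 1994] D. Haussler, N. Littlestone, and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Inf. Comput.*, 115, 1994.

[Hopkins *et al.*, 2022] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Realizable learning is all you need. In *COLT*, 2022.

[Hou and Zhou, 2018] C. Hou and Z.-H. Zhou. One-pass learning with incremental and decremental features. *IEEE Trans. Pattern Anal. Mach. Intell.*, 40, 2018.

[Hou *et al.*, 2019] C. Hou, L.-L. Zeng, and D. Hu. Safe classification with augmented features. *IEEE Trans. Pattern Anal. Mach. Intell.*, 41, 2019.

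[Januszkiewicz and Świątkowski, 2003] T. Januszkiewicz and J. Świątkowski. Hyperbolic Coxeter groups of large dimension. *Comment. Math. Helv.*, 78, 2003.

[Kalai *et al.*, 2012] A. Kalai, V. Kanade, and Y. Mansour. Reliable agnostic learning. *J. Comput. Syst. Sci.*, 78, 2012.

[Kou *et al.*, 2026] Y. Kou, Y. Wang, and R. Meka. Learning with erasures. arXiv:2612.39885.

[Kwon and Ham, 2026] O.-R. Kwon and D. Ham. Black-box knowledge transfer across distinct feature sets. arXiv:2608.12403.

[Long, 1999] P. Long. The complexity of learning according to two models of a drifting environment. *Mach. Learn.*, 37, 1999.

[Otto, 2012] M. Otto. Highly acyclic groups, hypergraph covers, and the guarded fragment. *J. ACM*, 59, 2012.

[Risebrow and Berrett, 2026] B. Risebrow and T. Berrett. Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

[Rivest, 1987] R. Rivest. Learning decision lists. *Mach. Learn.*, 2, 1987.

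[Robins *et al.*, 1994] J. Robins, A. Rotnitzky, and L. Zhao. Estimation of regression coefficients when some regressors are not always observed. *J. Am. Stat. Assoc.*, 89, 1994.

[Sell *et al.*, 2024] T. Sell, T. Berrett, and T. Cannings. Nonparametric classification with missing data. *Ann. Statist.*, 52, 2024.

[Silvestrin *et al.*, 2022] L. Silvestrin, H. van Zanten, M. Hoogendoorn, and G. Koole. Transfer-learning across datasets with different input dimensions. arXiv:2202.05069.

[Xu *et al.*, 2025] C. Xu, X. Tang, L. Zhang, and C. Hou. On the generalization of feature incremental learning. In *IJCAI*, pages 6705–6713, 2025.

[Zhang and Hou, 2026] J. Zhang and C. Hou. Feature incremental clustering with generalization bounds. arXiv:2603.21590.

## Appendix

### A Proof of Theorem 1

**Upper bound.** The objective (1) is unbiased for $R(h)$. Hence its minimizer has expected excess risk at most $\mathbb E\sup_h(R(h)-\hat R(h))$. With $s=1-2y$, we have $\mathbf 1\{h\ne y\}=y+sh$ and

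$$h(x,z)-h(x,\Phi(x))=\mathbf 1_{\Gamma_h}(x,z,\Phi(x))-\mathbf 1_{\Gamma_h}(x,\Phi(x),z).$$

Apart from a term independent of $h$, the objective is thus a sum of three empirical means of signed indicators. One uses $n_1+n_2$ examples and a class of VC dimension at most $d$. The other two use $n_2$ examples and classes of VC dimension at most $D$. Symmetrize each mean separately. The Rademacher variables absorb the signs, and Lemma 1(a) gives the bound.

**Lower bound.** Revealing all hidden features and applying Lemma 1(c) gives the first term.

For the second, assume $D\ge1$ and take shattered triples $(x_i,z_i,z_i')$, $i\le D$. Put $\tau=\frac15\min\{1,\sqrt{D/n_2}\}$, and draw $\sigma$ uniformly from $\{\pm1\}^D$. Under $P_\sigma$, draw $i$ and $y$ independently and uniformly, and set $x=x_i$. Set $z=z_i$ with probability $(1+\tau\sigma_i(2y-1))/2$, and $z=z_i'$ otherwise. Every classifier $f$ satisfies

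$$R(f)=\frac12-\frac{\tau}{2D}\sum_i\sigma_i\Delta_i(f),\qquad\Delta_i(f)=f(x_i,z_i)-f(x_i,z_i').$$

By shattering, some $h$ has $\Delta_i(h)=1$ when $\sigma_i=1$ and $\Delta_i(h)\le0$ otherwise. Hence $\mathbb E_\sigma\inf_hR(h)\le\frac12-\frac\tau4$.

The law of the old sample does not depend on $\sigma$. Even if the indices $i$ are revealed, flipping one coordinate of $\sigma$ changes the law of the data by KL divergence at most

$$\frac{n_2}D\,\tau\log\frac{1+\tau}{1-\tau}\le\frac{3n_2\tau^2}D\le\frac3{25}.$$

By Pinsker's inequality, the total variation distance is at most $1/4$. Since $|\Delta_i|\le1$, this gives $\mathbb E[\sigma_i\Delta_i(\hat f)]\le1/4$. Therefore $\mathbb ER(\hat f)\ge\frac12-\frac\tau8$, and the average excess risk is at least $\tau/8$. ∎

### B Proof of Theorem 2

**Lemma 2.** *Let $\mathcal K$ be any family of subsets of $\mathcal X$, with growth function $\Pi$, and put $\Lambda=\log(3\Pi(2n))$. Build $\psi$ as in Strategy 2 from $n$ old examples, with $k=\lceil\sqrt{n/\Lambda}\rceil$. For fixed $K^0,K^1\in\mathcal K$, define*

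$$\xi=\sum_{t=0}^1P(x\in K^t,\ y\ne t),\qquad B_\psi=\{\psi(x)=1-y\}\cup\{\psi(x)=\bot,\ x\in K^0\cup K^1\}.$$

*Then $\mathbb EP(B_\psi)\le n\xi+C\sqrt{\Lambda/n}$.*

*Proof.* We may assume $\Lambda\le n$. The list has at most $k$ rules and gives no wrong label on the sample. With probability at least $1-n\xi$, both rules $(K^t,t)$ are clean. The stopping condition then gives $\hat P(B_\psi)\le2/k$.

Over all lists of at most $k$ rules, the events $B_\psi$ have growth function at most $(3\Pi)^k$. Lemma 1(b) yields $\mathbb EP(B_\psi)\le n\xi+4/k+Ck\Lambda/n$. ∎

The next lemma is a noise-tolerant form of the one-inclusion predictor, in the spirit of Long [1999].

**Lemma 3.** *For a partial class of VC dimension at most $v$, there is a predictor from $m$ examples whose expected risk is at most $18\big(\frac{v+1}{m+1}+\eta\big)$ whenever some concept in the class has risk at most $\eta$.*

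*Proof.* Fix a sequence of $m+1$ points. Define the *level* of a pattern in $\{0,1\}^{m+1}$ as the least number of errors that a concept makes on it. Let $V_\ell$ be the set of patterns of level at most $\ell$.

Suppose $V_\ell$ shatters $k$ positions. A pattern on these positions is specified by at most $\ell$ exceptional positions, their labels, and the trace of a concept defined on the remaining ones. By Lemma 1(a),

$$2^k\le\sum_{j\le\ell}\binom kj2^j\cdot\sum_{j\le v}\binom kj\le8^\ell(5/4)^k\cdot4^v(5/4)^k.$$

Thus $k\le9(v+\ell)$.

Orient each $V_\ell$ by Lemma 1(d). Give each edge of the full cube its orientation in $V_\ell$, where $\ell$ is the larger level of its endpoints. Adjacent patterns differ in level by at most one. So a pattern of level $\ell$ has out-degree at most $9(v+\ell)+9(v+\ell+1)$.

To predict, insert the test point at a uniformly random position among the training points. The training labels determine an edge, and we predict according to its head. By exchangeability, the error probability is the expected out-degree of the true pattern divided by $m+1$. The expected level of that pattern is at most $(m+1)\eta$. ∎

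**Upper bound.** The trace of $K_h^t$ on $n$ points is determined by $t$ and the values of $h$ at no more than $n2^b$ points. So $\Pi(n)\le2(n2^b+1)^d$.

Apply Lemma 2 with $K^t=K_{h^*}^t$, for which $\xi=0$. The partial concept (2) associated with $h^*$ has risk $P(B_\psi)$. The class (2) has VC dimension at most $U$, because a point with $\psi(x)\ne\bot$ cannot belong to a shattered set. Applying Lemma 3 conditionally on $\psi$ proves the bound.

**Lower bound.** Assume $U\ge2$. Put $k=U-1$ and $p=\min\{1,k/(2bn_2)\}$, and take points $(x_i,z_i)$, $i\le U$, shattered by the concepts $h^\circ$.

For $\sigma\in\{0,1\}^k$, choose $h_\sigma$ that is undecided at every $x_i$, with $h_\sigma(x_U,z_U)=1$ and $h_\sigma(x_i,z_i)=\sigma_i$ for $i\le k$. Choose $w_i^\sigma\in\mathcal Z$ with $h_\sigma(x_i,w_i^\sigma)=1-\sigma_i$.

With probability $1-p$, the distribution $P_\sigma$ outputs $(x_U,z_U,1)$. Otherwise it draws $i\le k$ and $y$ independently and uniformly. It then outputs $(x_i,z_i,y)$ if $y=\sigma_i$, and $(x_i,w_i^\sigma,y)$ if not. This distribution is realized by $h_\sigma$.

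Let $\sigma$ be uniform. The indices and labels of all examples are independent of $\sigma$. Given these, only complete examples with index at most $k$ carry information, and each carries at most $b$ bits. The mutual information between $\sigma$ and the data is therefore at most $n_2pb\le k/2$ bits.

Let $e$ be the average over $i\le k$ of $\Pr[\hat f(x_i,z_i)\ne\sigma_i]$. Coordinatewise Fano's inequality and concavity show that the binary entropy of $e$ is at least $1/2$. Hence $e\ge1/10$, and $\mathbb ER(\hat f)\ge pe/2\ge p/20$. ∎

### C Proof of Theorem 3

We first turn compression into a short list of candidates, as in Hopkins *et al.* [2022].

**Lemma 4.** *For a partial class of VC dimension at most $v$, any $n\ge2$ independent unlabeled points yield a list of at most $\exp(C(v+1)\log^2n)$ classifiers such that, for every concept $p$ in the class,*

$$\mathbb E\min_{f\text{ in the list}}P(p\text{ is defined and }f\ne p)\le C(v+1)\log^2(n)/n.$$

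*Proof.* Let $\kappa$ be the length bound in Lemma 1(e). Apply that map to all sequences of at most $\kappa$ sample points, with all labelings. There are at most $(2n+1)^\kappa$ outputs, and one agrees with $p$ at every sample point where $p$ is defined.

For fixed indices and labels, the probability that the output has this property while its error exceeds $t$ is at most $e^{-t(n-\kappa)}$. Take a union bound and integrate over $t$. The error bound is trivial if $\kappa>n/2$. ∎

It suffices to achieve expected risk $O(\varepsilon)$ and then rescale $\varepsilon$. Fix $z_0\in\mathcal Z$ and a large constant $C_0$. Put

$$k=\lceil1/\varepsilon\rceil,\qquad m=\lceil C_0(U+1)\varepsilon^{-2}\log^2(d/\varepsilon)\rceil,\qquad N=m+\lceil(d/\varepsilon)^4\rceil.$$

Choose $n',n''\ge2$, polynomial in $d/\varepsilon$, such that

$$\sqrt{d\log(n')/n'}\le\varepsilon/N,\qquad(U+1)\log^2(n'')/n''\le\varepsilon/(Nn').$$

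All batches of examples below are disjoint.

**Step 1: two lists.** Apply Lemma 4 to $\{h^\circ\}$ with $m$ complete examples. Apply it also to $\{h^\circ(\cdot,z_0)\}$ with $n''$ old examples. The best members $f(x,z)$ and $g(x)$ of the two lists satisfy

$$\mathbb EP(h^*\text{ undecided at }x,\ f(x,z)\ne y)=O(\varepsilon),\tag{5}$$

$$\mathbb EP(h^*\text{ undecided at }x,\ g(x)\ne h^*(x,z_0))=O(\varepsilon/(Nn')).\tag{6}$$

The learner runs Steps 2 and 3 for every pair from the two lists, and selects among the results on $m$ fresh complete examples. The logarithm of the number of pairs is $O((U+1)\log^2(d/\varepsilon))$, so selection costs $O(\varepsilon)$. It remains to analyze the run with $(f,g)$.

**Step 2: an abstaining model.** Apply Lemma 2, with $n'$ old examples, to the sets $\{x:h(x,z_0)=t\ne g(x)\}$ for $h\in\mathcal H$ and $t\in\{0,1\}$. Their growth function is at most $2(n+1)^d$.

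Let $K^0,K^1$ be the two sets given by $h^*$. If $x\in K^t$ and $y\ne t$, then $h^*$ is undecided at $x$ and $g(x)\ne h^*(x,z_0)$. So (6) bounds $\mathbb E\xi$, and we obtain $\mathbb EP(B_\psi)=O(\varepsilon/N)$. Outside $B_\psi$, either $\psi(x)=y$, or both $\psi(x)=\bot$ and $h^*(x,z_0)=g(x)$.

**Step 3: a greedy cover.** Form a pool of $N-m$ old and $m$ complete examples. Call a pool example *critical* if $\psi(x)=\bot$ and $y\ne g(x)$. Call $h\in\mathcal H$ *admissible* if it is undecided at all critical examples and correct on the complete critical examples. Say that $h$ *covers* a pool example if $h(x,\cdot)$ is constantly $g(x)$.

While some admissible hypothesis covers more than $N/k$ pool examples not yet covered, select it. This gives $h_1,\dots,h_j$ with $0\le j\le k$. Output

$$\hat f(x,z)=\begin{cases}\psi(x)&\text{if }\psi(x)\ne\bot,\\1-g(x)&\text{if }\psi(x)=\bot\text{ and }f,h_1,\dots,h_j\text{ all equal }1-g(x)\text{ at }(x,z),\\ g(x)&\text{otherwise.}\end{cases}$$

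**Step 4: analysis.** View the pool as $N$ independent complete examples, of which a uniformly random $m$-subset has its new features revealed. Condition on the $N$ examples.

The critical examples do not depend on the revealed subset. The hypotheses undecided at all of them have at most $(N+1)^U$ error patterns there. A pattern with more than $\varepsilon^2N$ errors misses the revealed subset with probability at most $e^{-\varepsilon^2m}$. For large $C_0$, we have $(N+1)^Ue^{-\varepsilon^2m}\le\varepsilon$. Hence, with overall probability $1-O(\varepsilon)$, both of the following hold:

- Every admissible hypothesis errs on at most $\varepsilon^2N$ critical examples.
- No pool example lies in $B_\psi$.

On this event, $h^*(x,z_0)=g(x)\ne y$ at each critical example, so $h^*$ is admissible. Moreover, $\hat f$ can err on a pool example only if $\psi(x)=\bot$. There are three cases.

1. The example is critical. Then $h^*$ is undecided at $x$, and $f$ or some $h_i$ errs.
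2. We have $y=g(x)$, and $h^*$ is undecided at $x$. Then $f$ errs.
3. We have $y=g(x)$, and $h^*$ is decided at $x$. Then $h^*$ covers the example but no $h_i$ does. By the stopping condition, there are at most $N/k$ such examples.

By (5), the expected error of $\hat f$ on the pool is at most $O(\varepsilon)+k\varepsilon^2+1/k=O(\varepsilon)$.

Finally, $(f,g,\psi)$ is independent of the pool. Given this triple, the possible outputs have at most $((N+1)^d+1)^k$ patterns on $N$ points. By Lemma 1(a), the expected risk exceeds the expected pool error by $O(\sqrt{dk\log(N)/N})=O(\varepsilon)$. ∎

### D Proof of Theorem 4 and Corollary 1

#### D.1 A group without coset squares

Groups of the following kind are known [Januszkiewicz and Świątkowski, 2003; Otto, 2012], as is the use of retractions to construct them [Arzhantseva *et al.*, 2009]. We give a direct proof of the form that we need.

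**Lemma 5.** *For every finite set $E$, there is a finite group $G$ generated by elements $(s_e)_{e\in E}$ of order two such that the subgroups $G_\alpha=\langle s_e:e\in\alpha\rangle$ satisfy the following.*

*(i) For each $\alpha\subseteq E$, some homomorphism $\rho_\alpha:G\to G_\alpha$ fixes $s_e$ for $e\in\alpha$ and sends the other generators to $1$.*

*(ii) $G_\alpha\cap G_\beta=G_{\alpha\cap\beta}$.*

*(iii) For $\alpha,\beta\subsetneq E$, there are no left cosets $L_1\ne L_2$ of $G_\alpha$ and $M_1\ne M_2$ of $G_\beta$ such that all four intersections $L_i\cap M_j$ are nonempty.*

*Proof.* We construct finite groups $G_\gamma$ with generators $(s_e)_{e\in\gamma}$, by induction on $|\gamma|$. For each $\delta\subseteq\gamma$ we require two homomorphisms. The first, $G_\delta\to G_\gamma$, preserves the generators. The second, $G_\gamma\to G_\delta$, preserves those in $\delta$ and kills the others. The first is then injective, and we regard it as an inclusion. Start with $G_\emptyset=1$ and $G_{\{e\}}=\mathbb Z/2$.

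*An auxiliary group.* Suppose $G_\alpha$ and $G_\beta$ have been built. Let $F=G_{\alpha\cap\beta}$, and let $A$ and $B$ be the kernels of their retractions onto $F$. Then $G_\alpha=A\rtimes F$ and $G_\beta=B\rtimes F$.

Form the wreath product $A\wr B=A^B\rtimes B$, and identify $A$ with the functions supported at $1\in B$. The group $F$ acts on $A\wr B$ by automorphisms. An element $w\in F$ acts on $B$ by conjugation, and on $\theta\in A^B$ by $(w\cdot\theta)(b)=w\,\theta(w^{-1}bw)\,w^{-1}$. Put

$$Q(\alpha,\beta)=(A\wr B)\rtimes F.$$

This finite group contains $G_\alpha$ and $G_\beta$, which share $F$. It therefore contains elements $s_e$ for $e\in\alpha\cup\beta$, and we set $s_e=1$ in it for all other $e$. It has three properties.

1. If one of $\alpha,\beta$ contains the other, then $Q(\alpha,\beta)=G_{\alpha\cup\beta}$.
2. Nonidentity elements $a\in A$ and $b\in B$ do not commute, since $bab^{-1}$ is supported at $b\ne1$.
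3. For any $\delta$, there is a homomorphism $Q(\alpha\cap\delta,\beta\cap\delta)\to Q(\alpha,\beta)$ that preserves $s_e$ for $e\in\delta$. Indeed, the corresponding groups $A',B',F'$ are subgroups of $A,B,F$. Extending functions $B'\to A'$ by the identity element respects the actions of $B'$ and $F'$.

*The induction step.* Let $|\gamma|\ge2$. Take the product of the groups $Q(\alpha,\beta)$ over all pairs of proper subsets of $\gamma$. Define $G_\gamma$ as its subgroup generated by the diagonal elements $s_e$, $e\in\gamma$.

For $\delta\subsetneq\gamma$, projection onto $Q(\delta,\delta)=G_\delta$ gives the retraction. For the inclusion, we need a generator-preserving homomorphism from $G_\delta$ to each factor. By property 3, it suffices to map $G_\delta$ to $Q(\alpha\cap\delta,\beta\cap\delta)$. If either intersection equals $\delta$, this group is $G_\delta$ by property 1. Otherwise it is a factor in the definition of $G_\delta$ when $|\delta|\ge2$, and it is trivial when $|\delta|=1$. This completes the induction.

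*Verification.* The group $G=G_E$ satisfies (i). Checking on generators gives $\rho_\alpha\rho_\beta=\rho_{\alpha\cap\beta}$, which implies (ii).

Suppose (iii) fails, and take $g\in L_1\cap M_1$. Each intersection is invariant under right multiplication by $F$. So we can choose $a,a'\in A$ and $b,b'\in B$ successively with

$$ga\in L_1\cap M_2,\quad gab\in L_2\cap M_2,\quad gaba'\in L_2\cap M_1,\quad gaba'b'\in L_1\cap M_1.$$

Since the cosets are distinct, $a\ne1$ and $b\ne1$. By (ii), $aba'b'\in F$, and applying $\rho_{\alpha\cap\beta}$ shows that $aba'b'=1$. Applying $\rho_\alpha$ and $\rho_\beta$ gives $aa'=bb'=1$. Thus $a$ and $b$ commute. Projecting to $Q(\alpha,\beta)$ contradicts property 2. ∎

#### D.2 The class and part (a)

Let $\mathcal X$ be the disjoint union of blocks $X_n$ of size $8n$, for $n\ge r$. For block $n$, apply Lemma 5 to

$$E=\{(T,j):T\subseteq X_n,\ |T|=\phi(n),\ j\in T\}.$$

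For $x\in X_n$, let $\alpha_x=\{(T,j)\in E:x\in T\}$. For $g\in G$, define the share $z_x(g)=gG_{\alpha_x}$. Let $y_x(g)$ be the parity of the number of generators of the form $s_{(T,x)}$ in a word for $g$. This is well defined by Lemma 5(i), applied to singletons.

Let $\mathcal Z$ consist of all shares from all blocks. The class $\mathcal H_\phi$ consists, over all blocks $n$ and all $g$ in the group of that block, of the hypotheses

$$h_g(x,z)=\mathbf 1\{x\in X_n,\ z=z_x(g),\ y_x(g)=1\}.$$

We say that the point $(x,z)$ lies *above* $x$. Write $u\sim u'$ if some hypothesis labels both points $1$. The class has two structural properties.

- **(P1)** Distinct points above the same $x$ are never related by $\sim$.
- **(P2)** For $x\ne x'$, there are no $u_1\ne u_2$ above $x$ and $u_1'\ne u_2'$ above $x'$ with $u_i\sim u_j'$ for all $i,j$.

The first is immediate. The second follows from Lemma 5(iii), because related points lie in one block and their cosets intersect.

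**VC dimension.** Suppose $h_g$ and $h_{g'}$ share $\phi(n)+1$ positive points in block $n$. These points lie above distinct values of $x$, whose sets $\alpha_x$ have empty intersection. Lemma 5(ii) gives $g=g'$.

A shattered set lies in a single block, and it admits both the all-one pattern and a pattern with a single zero. Its size in block $n$ is therefore at most $\phi(n)+1$. So $\mathcal H_\phi$ has VC dimension at most $r+1$. Likewise, the hypotheses of all blocks beyond $n$ form a class of VC dimension at most $\phi(n)+1$.

**Part (a).** Draw $g$ uniformly from the group of block $n$. Let $P_g$ be the law of $(x,z_x(g),y_x(g))$ for uniform $x\in X_n$. It is realized by $h_g$.

Condition on the old features of all training examples and of the test example. There are at most $2n$ training examples. So with probability at least $3/4$, the test value $x$ occurs in none of them.

In that case, choose $T\subseteq X_n$ of size $\phi(n)$ that contains $x$ and the old features of all complete examples. The bijection $g\mapsto gs_{(T,x)}$ preserves all shares above $T$ and all labels except $y_x$, which it flips. It thus preserves the training data and the test input, while changing the test label. The conditional error probability is $1/2$, which proves (a). ∎

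#### D.3 Recognizing genuine shares

**Lemma 6.** *Suppose a class on countable spaces satisfies (P1) and (P2). Let $P$ be realized by a hypothesis with at most $N$ positive points. For any integers $k,m,n_1\ge1$, one can use $n_1$ old and $2m$ complete examples to construct at most $m+1$ classifiers whose least risk has expectation at most*

$$\frac1k+\frac{kN}{n_1}+\sqrt{\frac{3k}m}+\frac1m.$$

*Proof.* Let $p_x$ be the probability of $x$, and let $q_x=P(y=1\mid x)$. When $q_x>0$, write $\pi(x)$ for the target's unique positive point above $x$.

*Using the old sample.* Let $W$ be the set of $x$ for which there is a positive label among the first $k$ old examples with old features $x$ (among all of them, if there are fewer than $k$). Then $\Pr[x\in W]\le kq_x$. Put $\eta=P(y=1,\ x\notin W)$. The identity

$$p\Pr[\mathrm{Bin}(n_1,p)=j]=\frac{j+1}{n_1+1}\Pr[\mathrm{Bin}(n_1+1,p)=j+1]$$

gives $p\Pr[\mathrm{Bin}(n_1,p)<k]\le k/n_1$. Therefore

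$$\mathbb E\eta\le\sum_xp_xq_x\Big((1-q_x)^k+\Pr[\mathrm{Bin}(n_1,p_x)<k]\Big)\le\frac1k+\frac{kN}{n_1}.\tag{7}$$

*The candidates.* A point *passes* if it is related to every positive example among the first $m$ complete examples. Let $A$ be the set of passing points above $W$. It contains all of the target's positive points above $W$. The candidates are $\mathbf 1_A$ and the classifiers

$$f_u(u')=\mathbf 1\{u'\in A,\ u'\sim u\},$$

where $u$ ranges over the points of the other $m$ complete examples. We show that if $A$ has substantial negative mass, then a negative example $u\in A$ gives a good classifier $f_u$.

*Two estimates.* Let $\mu$ be the restriction of $P$ to positive points. Let $\nu$ be its restriction to negative points in $A$, and let $\lambda$ be the total mass of $\nu$. Put $t(u)=\mu\{u':u'\not\sim u\}$. Writing $x'$ for the old features of $u'$, define

$$J_1=\int t(u)\,d\nu(u),\qquad J_2=(\nu\otimes\nu)\{(u,u'):u\not\sim\pi(x')\}.$$

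A fixed $u$ passes with probability $(1-t(u))^m$, and $t(1-t)^m\le1/m$. Hence $\mathbb EJ_1\le1/m$.

For a fixed $u$, the inner measure in $J_2$ is at most $\sum_{x'\in W}p_{x'}\mathbf 1\{u\not\sim\pi(x')\}$. This sum depends only on the old sample, and its expectation is at most $kt(u)$. Whether $u$ passes is independent of the old sample, so $\mathbb EJ_2\le k/m$.

*Using the absence of squares.* Let $u\sim u'$ be negative points above $x,x'\in W$. If $x=x'$, then (P1) gives $u\not\sim\pi(x')$. If $x\ne x'$, then $\pi(x)\sim\pi(x')$, and (P2) gives $u\not\sim\pi(x')$ or $u'\not\sim\pi(x)$. Consequently,

$$(\nu\otimes\nu)\{(u,u'):u\sim u'\}\le2J_2.$$

Put $J=J_1+2J_2$, so that $\mathbb EJ\le3k/m$. We have

$$R(\mathbf 1_A)=\eta+\lambda,\qquad R(f_u)\le\eta+t(u)+\nu\{u':u'\sim u\}.$$

If $\lambda=0$, the first candidate has risk $\eta$. Otherwise, the mean of $R(f_u)$ for $u$ drawn from $\nu/\lambda$ is at most $\eta+J/\lambda$.

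The second batch contains a negative point in $A$ except with probability $(1-\lambda)^m$, and the first such point has law $\nu/\lambda$. Conditionally on the earlier data, the expected least risk is thus at most

$$\eta+\min\{\lambda,J/\lambda\}+\lambda(1-\lambda)^m\le\eta+\sqrt J+1/m.$$

Take expectations, and use (7) and Jensen's inequality. ∎

#### D.4 Parts (b) and (c), and Corollary 1

**Part (b).** Put $k=\lceil8/\varepsilon\rceil$ and $m=\lfloor n_2/3\rfloor$. Form the list of Lemma 6. Add the predictor of Lemma 3 for the hypotheses of all blocks beyond $n$, trained on the first $m$ complete examples.

If the target belongs to a block of index at most $n$, it has at most $8n$ positive points, and Lemma 6 applies. Otherwise, the added predictor has expected risk at most $18(\phi(n)+2)/m$. In both cases, the least risk in the list has expectation at most $\varepsilon/2$ when $C$ is large.

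Selection on the remaining complete examples costs $O(\sqrt{\log(2m+4)/m})$. This is at most $\varepsilon/2$ when $C$ is large. ∎

**Part (c).** A finite restriction inherits (P1) and (P2). Apply Lemma 6 with $N=|\mathcal X'|$, $k=\lceil8/\varepsilon\rceil$, $n_1=\lceil8kN/\varepsilon\rceil$ and $m=\lceil C/\varepsilon^3\rceil$. Then select as in part (b). ∎

**Corollary 1.** For each $r$, take $\phi\equiv r$. By (c), $n_2^*(\varepsilon)$ is bounded on the family of all finite restrictions of all these classes. A parameter with the stated property would be bounded on that family. By finite character, it would then be bounded on the classes themselves, and so would $n_2^*(\varepsilon)$. But (a) gives $n_2^*(\varepsilon)\ge r$ for the $r$-th class. ∎

### E Proof of Proposition 1

Let $\mathcal X=\{1,\dots,2d\}$ and $\mathcal Z=\{0,1\}$. For each $S\subseteq\mathcal X$ of size $d$, put $h_S(x,z)=z\,\mathbf 1\{x\notin S\}$. This class has VC dimension $d$. Every hypothesis equals $z$ wherever it is undecided, so $U=0$.

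Draw $S$ uniformly. Under $P_S$, let $x$ be uniform, $z=\mathbf 1\{x\in S\}$ and $y=0$. Then $h_S$ has zero risk, and $R(h_{S'})=|S\triangle S'|/(4d)$.

The old sample is independent of $S$. At least $3d/2$ values of $x$ occur in no complete example, and each belongs to $S$ with posterior probability between $1/3$ and $2/3$. Any output $h_{S'}$ therefore has $\mathbb E|S\triangle S'|\ge d/2$, and its expected risk is at least $1/8$. ∎
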